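# Sharp Rates and Gaussian Coupling for a High Dimensional Counting Process Estimated Without Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sign constrained least squares for a counting process on $[0,T]$ whose bounded intensity is a nonnegative combination of $s$ out of $K$ bounded predictable covariates. Under eigenvalue and compatibility conditions with fixed constants, Mucciante and Sancetta (2022) obtain the $\ell_1$ rate $\sqrt{(s^4+s^2\log K)/T}$. Under fewer conditions we obtain $s\sqrt{\log(eK/s)/T}$, whenever this quantity is bounded. Our main result then describes the error itself. Under population identification and a weak dependence condition that allows feedback, the whole estimator can be coupled with the solution of a quadratic program with Gaussian input. In prediction norm, the coupling error is of smaller order than the rate. For geometrically mixing covariates this requires $s^2\log^3(KT)=o(T)$, and no lower bound on the nonzero coefficients. With a nondegeneracy condition and further logarithmic factors, the coupling also holds in $\ell_1$ norm. For identically distributed independent binary covariates, in the same range and with $s,K/s\to\infty$, we deduce that the unpenalized estimator is asymptotically minimax for prediction, including the constant.

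**Key Words:** Counting process, Gaussian coupling, minimax constant, nonnegative least squares.

**JEL Codes:** C13, C14, C55

## 1 Introduction

A counting process records how many events, such as trades, have occurred by each point in time. In high frequency applications its intensity depends on many covariates, which in turn react to past events. Let $N$ be a counting process with intensity $\lambda^*$ for a filtration $(\mathcal F_t)_{t\ge0}$, so that $M(t):=N(t)-\int_0^t\lambda^*(r)dr$ is a martingale. We consider the model

$$\lambda^*(t)=X(t)'b^*,\tag{1}$$

where $X$ is predictable with values in $[0,1]^K$, and $b^*\ge0$ has at most $s$ nonzero entries. One trajectory of $(N,X)$ is observed on $[0,T]$.

Mucciante and Sancetta (2022), henceforth MS, estimate $b^*$ by least squares subject only to $b\ge0$. With the constants in their assumptions held fixed, their Theorems 1 and 2 bound the $\ell_1$ error by $\sqrt{(s^4+s^2\log K)/T}$ and the squared prediction error by $(s^3+s\log K)/T$, in order of probability. Such bounds leave open how large the error really is, and whether anything is lost by omitting a penalty. This paper addresses both questions.

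### 1.1 Remarks on the Model Restrictions

We keep the model and the estimator of MS. The covariates need not be stationary or exogenous. Their number can grow exponentially in a power of $T$, and their sample Gram matrix can be singular. Our error bound puts no restriction on time dependence. The Gaussian approximation does, because it replaces sample second moments by deterministic matrices.

### 1.2 Contributions and Relation to Other Work

There are three contributions.

1. Theorem 1 is a finite sample bound. Under a subset of the assumptions of MS, it removes the terms $s^4$ and $s^3$. When the resulting $\ell_1$ rate is bounded, it also replaces $\log K$ by $\log(eK/s)$.
2. Theorem 2 is the main result. Under population identification and weak dependence, it couples the entire estimator with a Gaussian counterpart, up to an error of smaller order than that bound.
3. For independent binary covariates, Theorems 3 and 4 give the exact constants of the errors and the exact minimax constant for prediction, under growth conditions on $s$ and $K$.

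For regression, rates involving $\log K$ under sign constraints are due to Meinshausen (2013) and Slawski and Hein (2013); see Koike and Tanoue (2019) for generalized linear models. The $\log K$ version of our bound is a direct analogue of those results. Gaïffas and Guilloux (2012) and Hansen et al. (2015) obtain such rates for counting processes using a penalty. The factor $\log(eK/s)$ is known for penalized regression (Bellec et al., 2018). Bellec (2019) derives it under a compatibility condition by Maurey's sampling argument (Pisier, 1981), which we also use.

For fixed $K$, the Gaussian quadratic program below is the usual limit for a parameter on the boundary (Andrews, 1999). In high dimensions, the closest results to Theorem 2 are the expansions of Javanmard and Montanari (2018) and Bellec and Kuchibhotla (2019). They concern independent Gaussian or subgaussian designs. They replace the Gram matrix by its mean but keep the sample score, and they yield exact risks when the design is Gaussian. We replace the score too, although it is a jump martingale with feedback.

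Han and Shen (2023) and Lahiry and Sur (2024) compare non-Gaussian and Gaussian designs when the dimension is proportional to the sample size. Mesforush and Parhi (2026) do so in a sparse regime where Lasso equals an oracle solution. Imaizumi and Otsu (2020) give Gaussian approximations for maximizers of empirical criteria. For martingales, Belloni and Oliveira (2018) approximate maxima, assuming that the quadratic variation is dominated, in the positive semidefinite order, by a matrix close to the target covariance. We need only entrywise conditions. Cattaneo et al. (2022) couple the martingale itself, with bounds that are in general polynomial in the dimension. We avoid this cost by coupling the estimator directly.

The proof uses Lindeberg's method for a smoothed maximum (Chatterjee, 2005) and the stability of its derivatives under small shifts (Chernozhukov et al., 2013). Studying an optimizer by perturbing its objective is also a familiar device (e.g., Montanari and Saeed, 2022). Here the comparison is uniform over all bounded Lipschitz perturbations, and duality turns it into a coupling.

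The constant $2s\log(K/s)$ goes back to Donoho et al. (1992). Su and Candès (2016) attain it in Gaussian regression with the Slope penalty. It also appears in the geometry of an $\ell_1$ constraint whose radius is known exactly (Chandrasekaran et al., 2012). In Theorem 4 it is attained with neither a penalty nor a known radius.

Section 2 states the assumptions and the general results. Section 3 derives exact constants, and Section 4 concludes. All proofs are in Section A.1.

## 2 Assumptions and Results

### 2.1 The Estimation Problem

The estimator $\hat b$ is any measurable solution of

$$\min_{b\ge0}\left\{-2\int_0^TX(t)'b\,dN(t)+\int_0^T(X(t)'b)^2dt\right\}.\tag{2}$$

Write $\|u\|_A^2:=u'Au$ and define

$$\hat\Sigma:=\frac1T\int_0^TXX'dt,\qquad Y:=\int_0^TX\,dM,\qquad \Sigma:=\mathbb E\hat\Sigma,\qquad V:=\frac1T\mathbb E\int_0^TXX'\lambda^*dt.$$

Then (2) amounts to minimizing $\|b-b^*\|_{\hat\Sigma}^2-2(b-b^*)'Y/T$ over $b\ge0$. The Gaussian counterpart $\tilde b$ is any measurable solution of

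$$\min_{b\ge0}\left\{\|b-b^*\|_\Sigma^2-\frac{2}{\sqrt T}(b-b^*)'G\right\},\qquad G\sim\mathcal N(0,V).\tag{3}$$

### 2.2 Assumptions

All quantities may depend on $T$ unless they are said to be fixed. Limits are taken as $T\to\infty$, and $K\ge2$. Let $S$ be a set of size $s\ge1$ that contains the support of $b^*$. The largest absolute entry of a matrix $A$ is $\|A\|_{\max}$. For positive semidefinite $A$ and an index set $U$, define

$$D(A,U):=\sup\left\{\|u\|_1^2/\|u\|_A^2:\ u\ne0,\ u_j\ge0\text{ for all }j\notin U\right\}.$$

Problem (2) has a solution whenever $D(\hat\Sigma,S)<\infty$, and the value of $\hat b$ outside this event is immaterial. Given an integer $d\ge1$, we always write

$$L:=\log(e+K/d).$$

**Assumption 1** *(Model). Equation (1) holds, with $X$ predictable and $[0,1]^K$-valued, $b^*\ge0$, and $\lambda^*\le\bar\lambda$ for a nonrandom $\bar\lambda>0$. We set $n:=\bar\lambda T$.*

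**Assumption 2** *(Sample Compatibility and Positive Eigenvalue). There are $\nu,\phi>0$ such that, with probability tending to one, $\|u\|_{\hat\Sigma}^2\ge\nu\|u\|_1^2$ for all $u\ge0$, and $s\|u\|_{\hat\Sigma}^2\ge\phi\|u\|_1^2$ whenever $\|u_{S^c}\|_1\le(3/\sqrt\nu)\|u_S\|_1$.*

**Assumption 3** *(Population Identification). $D(\Sigma,S)\le d$ for an integer $d$.*

To measure dependence, divide $[0,T]$ into $B$ blocks with endpoints $t_i=iT/B$. Let $\hat\Sigma_i$ and $\hat V_i$ be the time averages of $XX'$ and $XX'\lambda^*$ over $(t_{i-1},t_i]$. Let $\mathbb E_i$ be expectation given $\mathcal F_{t_i}$, with $\mathbb E_{-1}:=\mathbb E$. Define

$$\gamma:=\frac1B\sum_{i=1}^B\mathbb E\left[\|\mathbb E_{i-2}\hat\Sigma_i-\mathbb E\hat\Sigma_i\|_{\max}+\bar\lambda^{-1}\|\mathbb E_{i-2}\hat V_i-\mathbb E\hat V_i\|_{\max}\right].$$

**Assumption 4** *(Weak Dependence). There is an integer $B\ge2$ such that, with $\Lambda:=\log(KB)$,*

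$$B\Lambda\le n\qquad\text{and}\qquad\Delta:=d\left(\Lambda/\sqrt B+\gamma\right)\to0.$$

**Assumption 5** *(Nondegeneracy). For some $\kappa\ge1$, the matrix $\kappa V-\bar\lambda\Sigma$ is positive semidefinite, and $D(\Sigma,S\cup J)\le d+\kappa|J|$ for every index set $J$.*

### 2.3 Remarks on the Assumptions

**Assumptions 1 and 2.** These are Assumptions 1, 3 and 4 of MS. We do not use their separate condition on the eigenvalues of the active Gram matrix. Assumption 2 serves only to compare rates. It implies $D(\hat\Sigma,S)\le4s/\phi$ (Lemma 1), so $d$ plays the role of $s/\phi$.

**Assumption 3.** This restricts $\Sigma$ only in directions that are nonnegative off $S$. It allows $\Sigma$ to be singular.

**Assumption 4.** Call the covariates *geometrically mixing* if the expected total variation distance between the law of $X(t)$ given $\mathcal F_{t-\ell}$ and its unconditional law is at most $Ce^{-c\bar\lambda\ell}$ for all $t\ge\ell$, with fixed $C$ and $c\in(0,1]$. Then $B=\lfloor cn/\log(Kn)\rfloor$ gives $\gamma\le2C/(Kn)$. Hence Assumption 4 holds if

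$$d^2\log^3(Kn)=o(n).\tag{4}$$

For example, suppose that $X$ is redrawn independently after each event and that $\lambda^*\ge c\bar\lambda$. The points of an embedded Poisson process of rate $c\bar\lambda$ are regeneration times, so the covariates are geometrically mixing. This example has feedback, and $\hat\Sigma$ has rank at most $N(T)+1$.

Mixing is not necessary. Suppose that $\bar\lambda$ is fixed, and that the averages over any block of length $\ell$ are within $O(\sqrt{\log K/\ell})$ of their means in expected maximum norm. Taking $B=\lfloor\sqrt T\rfloor$ shows that $d^4\log^4(KT)=o(T)$ suffices.

**Assumption 5.** This is used only to pass from the prediction norm to the $\ell_1$ norm. Some such condition is needed, because duplicated inactive covariates can make $\hat b$ nonunique. The first part holds if $\lambda^*\ge\bar\lambda/\kappa$.

For the second part, suppose that $\Sigma$ has smallest eigenvalue $\phi_0>0$ and that $\|u\|_\Sigma^2\ge\nu\|u\|_1^2$ for $u\ge0$. If $u\ge0$ off a nonempty set $U$, then $\|u\|_1\le\|u_U\|_1+(\|u\|_\Sigma+\|u_U\|_1)/\sqrt\nu$. Therefore $D(\Sigma,U)\le9|U|/(\nu\phi_0)$.

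### 2.4 Asymptotic Results

#### 2.4.1 Consistency

**Theorem 1** *Suppose that Assumption 1 holds. For integers $1\le k\le d$ and $x>0$, let*

$$H:=\log\binom{2K+k}{k}+x,\qquad r:=\sqrt{\frac{8\bar\lambda H}{kT}}+\frac HT.$$

*Outside an event of probability at most $e^{-x}$, the inequality $D(\hat\Sigma,S)\le d$ implies*

$$\|\hat b-b^*\|_1\le dr,\qquad\|\hat b-b^*\|_{\hat\Sigma}^2\le2dr^2.$$

**Corollary 1** *Suppose that Assumptions 1 and 2 hold, and let $d=\lceil4s/\phi\rceil$. If $d^2L=O(n)$, then*

$$\|\hat b-b^*\|_1=O_P\left(\frac s\phi\sqrt{\frac{\bar\lambda L}{T}}\right),\qquad\|\hat b-b^*\|_{\hat\Sigma}^2=O_P\left(\frac{s\bar\lambda L}{\phi T}\right).\tag{5}$$

*If only $\log K=O(n)$, the same bounds hold with $\log K$ in place of $L$.*

For $\log K=O(n)$, Theorem 1 of MS gives the $\ell_1$ rate

$$\max\left\{\frac s\phi,\frac1{\sqrt\nu}\right\}\sqrt{\frac{s^2\mu_T\phi_{\min}^{-2}+\bar\lambda\log K}{T}},$$

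where $\mu_T$ is the mean intensity and $\phi_{\min}$ is a lower bound on the eigenvalues of the active Gram matrix. Corollary 1 implies this result and their Theorem 2. Section 3 shows that (5) is attained, including its dependence on $\phi$.

#### 2.4.2 Approximation in Distribution

**Theorem 2** *Suppose that Assumptions 1, 3 and 4 hold. Let $\eta>0$ satisfy $\eta/\Delta^{1/3}\to\infty$. On an extension of the probability space, there is $G\sim\mathcal N(0,V)$ such that the solution of (3) satisfies*

$$\|\hat b-\tilde b\|_\Sigma^2=o_P\left(\eta\,\frac{d\bar\lambda L}{T}\right).\tag{6}$$

*If Assumption 5 also holds, then*

$$\|\hat b-\tilde b\|_1=o_P\left(\kappa\sqrt{\eta\log K}\;d\sqrt{\frac{\bar\lambda L}{T}}\right).\tag{7}$$

We may always take $\eta=1$, which makes (6) of smaller order than the prediction rate in (5). For geometrically mixing covariates and fixed $\bar\lambda$, condition (4) differs only by logarithmic factors from the requirement that the $\ell_1$ rate tend to zero. The theorem involves neither support recovery nor a lower bound on the nonzero coefficients.

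**Corollary 2** *Suppose that Assumptions 1, 3 and 4 hold.*

*(i) If $d\to\infty$, then $\|\hat b-b^*\|_{\hat\Sigma}=\mathbb E\|\tilde b-b^*\|_\Sigma+o_P(\sqrt{d\bar\lambda L/T})$.*

*(ii) If $d\to\infty$, Assumption 5 holds with bounded $\kappa$, and $\Delta\log^3K\to0$, then*

$$\|\hat b-b^*\|_1=\mathbb E\|\tilde b-b^*\|_1+o_P\left(d\sqrt{\bar\lambda L/T}\right).$$

*(iii) If $\Delta(dL)^3\to0$, there is a coupling with $\|\hat b-\tilde b\|_\Sigma=o_P(\sqrt{\bar\lambda/T})$.*

Parts (i) and (ii) replace the upper bounds by expansions whose leading terms depend only on $(\Sigma,V,b^*,T)$.

Part (iii) is accurate on the parametric scale. If $\Sigma$ is invertible and $\alpha'\Sigma^{-1}\alpha$ is bounded, then $\sqrt{T/\bar\lambda}\,\alpha'(\hat b-\tilde b)\to0$ in probability. The central limit theorem of MS concerns a refitted estimator and requires the nonzero coefficients to be separated from zero. Part (iii) concerns $\hat b$ itself and requires no separation.

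For geometrically mixing covariates, the conditions on $\Delta$ in (ii) and (iii) follow from $d^2\log^9(Kn)=o(n)$ and $d^8\log^9(Kn)=o(n)$, respectively.

## 3 Application: Exact Constants and Minimax Optimality

### 3.1 The Model

Let $T$ be an integer and

$$X_j(t)=\tfrac12+\sigma_j\chi_{ij},\qquad t\in(i-1,i],$$

where the $\chi_{ij}$ are independent symmetric signs. Given $X$, the process $N$ is Poisson with intensity (1). Fix $\mu>0$ and let $\|b^*\|_1=2\mu$, so that $\mu$ is the mean intensity.

Fix $\sigma\in(0,1/4]$. Let $\sigma_j=\sigma$ off $S$ and $\sigma_j=\sigma_S\in(0,\sigma]$ on $S$, where $\sigma_S$ may tend to zero. Put

$$q:=s\sigma^2/\sigma_S^2.$$

Under the conditions below, Assumption 2 holds with $\nu=1/16$ and $\phi=\sigma_S^2/170$. Thus $q$ is of order $s/\phi$.

### 3.2 Scope and Limitations

This design is chosen because (3) can be solved explicitly. We prove exact minimaxity only for this design, and only for prediction.

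For a general design, the remainders in Corollary 2(i) and (ii) are small relative to the rates in (5), which may exceed the actual errors. We do not claim that the exponent $1/3$ in Theorem 2 or the powers of the logarithms are optimal. Finally, the law of $\tilde b-b^*$ depends on $b^*$, so Theorem 2 does not by itself supply a feasible confidence interval.

### 3.3 Results

**Theorem 3** *In the model of Section 3.1, let $b_j^*=2\mu/s$ for $j\in S$. If $q\to\infty$, $K/q\to\infty$ and $q^2\log^9(KT)=o(T)$, then*

$$\|\hat b-b^*\|_1=(2+o_P(1))\frac q\sigma\sqrt{\frac{2\mu\log(K/q)}{T}},\qquad\|\hat b-b^*\|_{\hat\Sigma}^2=(2+o_P(1))\frac{\mu q\log(K/q)}{T}.$$

Let $\mathcal B$ be the set of nonnegative vectors with at most $s$ nonzero entries and $\ell_1$ norm $2\mu$. Let $\psi:=2\mu s\log(K/s)/T$.

**Theorem 4** *In the model of Section 3.1, let $\sigma_S=\sigma$. Suppose that $s\to\infty$, $K/s\to\infty$ and $s^2\log^3(KT)=o(T)$. For every fixed $\epsilon\in(0,1)$,*

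$$\sup_{b^*\in\mathcal B}\Pr\left(\|\hat b-b^*\|_\Sigma^2>(1+\epsilon)\psi\right)\to0.$$

*Moreover, with the infimum taken over all estimators,*

$$\inf_{\check b}\sup_{b^*\in\mathcal B}\Pr\left(\|\check b-b^*\|_\Sigma^2\ge(1-\epsilon)\psi\ \text{ and }\ \|\check b-b^*\|_1\ge(1-\epsilon)\frac{\sqrt{s\psi}}{\sigma}\right)\to1.$$

The estimator $\hat b$ uses none of $s$, $\mu$ and $\sigma$. In this model, no penalty and no choice of tuning parameters can reduce its worst case prediction error by a constant factor. Its $\ell_1$ rate is also minimax. At the parameter of Theorem 3 with $\sigma_S=\sigma$, its $\ell_1$ error is asymptotically twice the lower bound.

## 4 Conclusion

Under fewer assumptions than in MS, the sign constrained estimator converges faster than their bounds indicate, and the rate (5) is attained. Under population identification and weak dependence, the estimator is approximated by a Gaussian quadratic program, even with feedback and far more covariates than events. For the independent binary design of Theorem 4, this shows that omitting the penalty costs nothing, to first order, in worst case prediction error.

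# Supplementary Material

## A.1 Proofs

The symbol $\lesssim$ denotes inequality up to an absolute constant, and $e_j$ is the $j$th unit vector.

For predictable $f$ with $|f|\le1$, the process $\exp\{\int_0^tf\,dM-\int_0^t(e^f-1-f)\lambda^*dr\}$ is a positive local martingale, hence a supermartingale. Since $e^y-1-y\le y^2$ for $|y|\le1$,

$$\mathbb E\exp\left\{\int_0^Tf\,dM-\bar\lambda\int_0^Tf^2dt\right\}\le1.\tag{A.1}$$

We use the standardized quantities

$$Z:=\frac{Y}{\sqrt n},\qquad\Gamma:=\frac{G}{\sqrt{\bar\lambda}},\qquad\hat u:=\sqrt{\frac T{\bar\lambda}}(\hat b-b^*),\qquad\tilde u:=\sqrt{\frac T{\bar\lambda}}(\tilde b-b^*).$$

With $\mathcal C:=\{u:u\ge-\sqrt{T/\bar\lambda}\,b^*\}$, the first order conditions for (2) and (3) are

$$(u-\hat u)'(Z-\hat\Sigma\hat u)\le0,\qquad(u-\tilde u)'(\Gamma-\Sigma\tilde u)\le0\qquad\text{for all }u\in\mathcal C.\tag{A.2}$$

### A.1.1 Preliminary Results

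**Lemma 1** *On the event in Assumption 2, $D(\hat\Sigma,S)\le4s/\phi$.*

**Proof.** Let $u_{S^c}\ge0$. If $u$ lies in the cone of Assumption 2, the required inequality is immediate. Otherwise, let $v$ equal $u$ off $S$ and zero on $S$, and put $c:=\sqrt\nu\|v\|_1/3$. Then $\|u_S\|_1<c\le\|v\|_{\hat\Sigma}/3$. Since $\|\cdot\|_{\hat\Sigma}\le\|\cdot\|_1$, we have $\|u\|_{\hat\Sigma}\ge\frac23\|v\|_{\hat\Sigma}$.

Pick $j\in S$. The vector $w:=v+ce_j$ lies in the cone, and $\|w\|_{\hat\Sigma}\le\frac43\|v\|_{\hat\Sigma}\le2\|u\|_{\hat\Sigma}$. Hence $\|u\|_1\le\|w\|_1\le2\sqrt{s/\phi}\,\|u\|_{\hat\Sigma}$. ∎

**Lemma 2** *Under Assumptions 1 and 4, $\mathbb E\|\hat\Sigma-\Sigma\|_{\max}\lesssim\Delta/d$.*

**Proof.** The matrices $\hat\Sigma_i-\mathbb E_{i-2}\hat\Sigma_i$ have entries in $[-1,1]$. They form a martingale difference sequence along even $i$, and another along odd $i$. By the Azuma–Hoeffding inequality and a union bound over the entries, their average has expected maximum norm $\lesssim\sqrt{\Lambda/B}\le\Lambda/\sqrt B$. The average of $\mathbb E_{i-2}\hat\Sigma_i-\mathbb E\hat\Sigma_i$ contributes at most $\gamma$. ∎

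The next lemma compares maxima of affine functions. It is essential that the bound does not depend on the intercepts.

**Lemma 3** *Suppose that Assumptions 1 and 4 hold. Let $\mathcal U$ be a finite set of vectors with $\ell_1$ norm at most $\rho$. For arbitrary real numbers $c_u$, let $F(z):=\max_{u\in\mathcal U}(u'z+c_u)$. If $\beta>0$ and $\beta\rho\sqrt{\Lambda/B}\le1/120$, then*

$$|\mathbb EF(Z)-\mathbb EF(\Gamma)|\lesssim\frac{\log|\mathcal U|}{\beta}+\frac{\beta\rho^2\Delta}{d}.$$

**Proof.** *Smoothing.* Let $\Psi(z):=\beta^{-1}\log\sum_u\exp\{\beta(u'z+c_u)\}$. Then $0\le\Psi-F\le\beta^{-1}\log|\mathcal U|$, and $\Psi$ is $\rho$-Lipschitz for $\|\cdot\|_\infty$.

The Hessian of $\Psi$ is $\beta$ times the covariance matrix of the distribution $\pi_z(u)\propto\exp\{\beta(u'z+c_u)\}$. We have $\pi_{z+y}\le e^{2\beta\rho\|y\|_\infty}\pi_z$, and a variance is the minimum of the mean squared deviations from a constant. Therefore

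$$\sum_{j,l}|\partial_{jl}\Psi(z)|\le2\beta\rho^2,\qquad0\preceq\nabla^2\Psi(z+y)\preceq e^{2\beta\rho\|y\|_\infty}\nabla^2\Psi(z),\tag{A.3}$$

where $\preceq$ is the positive semidefinite order.

*Block increments.* Let $y_i:=n^{-1/2}\int_{t_{i-1}}^{t_i}X\,dM$ and $Z_i:=y_1+\dots+y_i$, with $y_0=Z_0=Z_{-1}=0$. The martingale isometry gives $\mathbb E_{i-2}y_iy_i'=\mathbb E_{i-2}\hat V_i/(\bar\lambda B)$. Take independent $g_i\sim\mathcal N(0,\mathbb E\hat V_i/(\bar\lambda B))$, independent of $\mathcal F_T$. Their sum has the law of $\Gamma$. Set

$$h:=10\sqrt{\Lambda/B},\qquad\zeta:=4\beta\rho h\le1/3,\qquad v\in\{e^\zeta,e^{-\zeta}\}.$$

Apply (A.1) with $f=\pm\sqrt{B\Lambda/n}\,X_j$ on block $i$ and $f=0$ elsewhere. This gives $\mathbb E\exp(\pm\sqrt{B\Lambda}\,y_{ij})\le e^\Lambda$. The same bound holds for $vg_{ij}$, whose variance is at most $2/B$. Since $2K\le e^\Lambda$, both $y=y_i$ and $y=vg_i$ satisfy $\mathbb E\exp(\sqrt{B\Lambda}\|y\|_\infty)\le e^{2\Lambda}$. Consequently,

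$$\Pr(\|y\|_\infty>h)\le e^{-8\Lambda},\qquad\mathbb E\|y\|_\infty^4\lesssim h^4.\tag{A.4}$$

*Replacement.* The deterministic functions $\Psi_i(z):=\mathbb E\Psi(z+v\sum_{l>i}g_l)$ also satisfy (A.3). Let

$$R_i(y):=\int_0^1(1-t)\,y'\nabla^2\Psi_i(Z_{i-1}+ty)\,y\,dt$$

be the remainder in the first order expansion of $\Psi_i$ at $Z_{i-1}$. Replace the increments one at a time. The linear terms have mean zero, so

$$\mathbb E\Psi(Z)-\mathbb E\Psi(v\Gamma)=\sum_{i=1}^B\mathbb E[R_i(y_i)-R_i(vg_i)].$$

Let $A_i:=\nabla^2\Psi_i(Z_{i-2})$. Let $E_i$ be the event that $y_{i-1}$, $y_i$ and $vg_i$ all have $\ell_\infty$ norm at most $h$. On $E_i$, every Hessian in the two remainders is evaluated within $2h$ of $Z_{i-2}$. By (A.3), it lies between $e^{-\zeta}A_i$ and $e^\zeta A_i$. For $v=e^\zeta$, it follows that on $E_i$

$$R_i(y_i)-R_i(vg_i)\le\frac v2\left(y_i'A_iy_i-g_i'A_ig_i\right).\tag{A.5}$$

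For $v=e^{-\zeta}$, the reverse inequality holds on $E_i$.

Both sides of (A.5) are always $\lesssim\beta\rho^2(\|y_i\|_\infty^2+\|vg_i\|_\infty^2)$ in absolute value. By (A.4) and the Cauchy–Schwarz inequality, their expectations on $E_i^c$, summed over $i$, are $\lesssim\beta\rho^2Bh^2e^{-4\Lambda}\lesssim\beta\rho^2\Lambda/\sqrt B$.

Since $A_i$ is a function of $Z_{i-2}$,

$$\left|\sum_i\mathbb E(y_i'A_iy_i-g_i'A_ig_i)\right|=\frac1{\bar\lambda B}\left|\sum_i\mathbb E\operatorname{tr}\left[A_i(\mathbb E_{i-2}\hat V_i-\mathbb E\hat V_i)\right]\right|\le2\beta\rho^2\gamma.$$

Thus, for an absolute constant $C$,

$$\mathbb E\Psi(e^{-\zeta}\Gamma)-C\beta\rho^2\Delta/d\le\mathbb E\Psi(Z)\le\mathbb E\Psi(e^\zeta\Gamma)+C\beta\rho^2\Delta/d.$$

Finally, $\mathbb E\|\Gamma\|_\infty\le\sqrt{2\Lambda}$, so $|\mathbb E\Psi(v\Gamma)-\mathbb E\Psi(\Gamma)|\le2\zeta\rho\sqrt{2\Lambda}\lesssim\beta\rho^2\Lambda/\sqrt B$. ∎

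We also need a version of Maurey's argument that respects the constraint.

**Lemma 4** *Suppose that Assumptions 1 and 3 hold. Let $R>0$, and let $k\ge d$ be an integer. There is a nonrandom set $\mathcal U\subset\mathcal C$ of vectors with $\ell_1$ norm at most $3R$, with $\log|\mathcal U|\le8kL$, that has the following property. Every $u\in\mathcal C$ with $\|u\|_1\le R$ is the mean of a random $\bar u\in\mathcal U$ with $\mathbb E\|\bar u-u\|_\Sigma^2\le2R^2/k$.*

**Proof.** A vector of independent signs on $S$ has squared $\ell_1$ norm $s^2$ and expected squared $\Sigma$ norm at most $s$. Hence $s\le d\le k$.

On $S$, round each $u_j$ independently and without bias to an adjacent point of the grid $-\sqrt{T/\bar\lambda}\,b_j^*+(R/k)\{0,1,2,\dots\}$. The result has $\ell_1$ norm at most $2R$. The cubes of side $R/k$ centred at the possible results have disjoint interiors and lie in the $\ell_1$ ball of radius $3R$ in $\mathbb R^s$. Comparing volumes, there are at most $(6k)^s/s!\le e^{6k}$ such results.

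Off $S$, independently take the average of $k$ independent draws from $\{0\}\cup\{Re_j:j\notin S\}$, each with mean $u_{S^c}$. There are at most $\binom{K+k}{k}\le e^{2kL}$ such averages.

Let $\mathcal U$ consist of all sums of the two parts. Since $\Sigma_{jj}\le1$, the expected squared error is at most $sR^2/(4k^2)+R^2/k\le2R^2/k$. ∎

### A.1.2 Proof of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $\theta:=\min\{1,\sqrt{kH/(2n)}\}$. Checking the two cases gives

$$\frac{2\theta\bar\lambda}{k}+\frac{H}{\theta T}\le r.\tag{A.6}$$

There are at most $\binom{2K+k}{k}$ averages of $k$ elements of $\{0,\pm e_1,\dots,\pm e_K\}$. Apply (A.1) with $f=\theta X'u$ to each such average $u$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$ all of them satisfy

$$u'Y/T\le\theta\bar\lambda\|u\|_{\hat\Sigma}^2+H/(\theta T).$$

Fix an outcome in this event. Any $u$ with $\|u\|_1\le1$ is the mean of a random element of $\{0,\pm e_1,\dots,\pm e_K\}$. The average of $k$ independent copies has expected squared $\hat\Sigma$ norm at most $\|u\|_{\hat\Sigma}^2+1/k$. Averaging the last display over these copies yields

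$$\frac{u'Y}{T}\le\theta\bar\lambda\left(\|u\|_{\hat\Sigma}^2+\frac1k\right)+\frac{H}{\theta T}\qquad\text{whenever }\|u\|_1\le1.\tag{A.7}$$

Let $\delta:=\hat b-b^*$, which we may assume is nonzero. We have $\delta_{S^c}\ge0$, and (A.2) at $u=0$ gives $\|\delta\|_{\hat\Sigma}^2\le\delta'Y/T$.

First take $u=\delta/\|\delta\|_1$ in (A.7). The left side is at least $\|\delta\|_1\|u\|_{\hat\Sigma}^2$, and $\|u\|_{\hat\Sigma}^2\ge1/d$. Using $k\le d$ and (A.6),

$$\|\delta\|_1\le\theta\bar\lambda+d\left(\frac{\theta\bar\lambda}{k}+\frac{H}{\theta T}\right)\le dr.$$

We may therefore take $u=\delta/(dr)$ in (A.7). By (A.6), $\theta\bar\lambda\le dr/2$, so $dr\|u\|_{\hat\Sigma}^2\le(dr/2)\|u\|_{\hat\Sigma}^2+r$. Thus $\|u\|_{\hat\Sigma}^2\le2/d$, which is the second claim. ∎

Since $V\preceq\bar\lambda\Sigma$, we also have $\mathbb E\exp\{\theta\sqrt T\,u'G-\theta^2n\|u\|_\Sigma^2\}\le1$. The same proof shows that Theorem 1 holds with $(\tilde b,\Sigma)$ in place of $(\hat b,\hat\Sigma)$.

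**Proof of Corollary 1.** By Lemma 1, $D(\hat\Sigma,S)\le d$ with probability tending to one. Also $\phi\le s$, so $d\lesssim s/\phi$. Fix $x$. For $k=d$ we have $H\le3dL+x$, so $r=O(\sqrt{\bar\lambda L/T})$ when $d^2L=O(n)$. For $k=1$ we have $r=O(\sqrt{\bar\lambda\log K/T})$ when $\log K=O(n)$. Apply Theorem 1 with $x$ arbitrarily large. ∎

### A.1.3 Proof of Theorem 2 and Corollary 2

**Proof of Theorem 2.** *Localization.* By Lemma 2, $d\|\hat\Sigma-\Sigma\|_{\max}\to0$ in probability. Hence $D(\hat\Sigma,S)\le2d$ with probability tending to one. Moreover, $L\le2\Lambda$, so $d^2L/n\le2d^2/B\le2\Delta^2\to0$. Theorem 1 and its Gaussian version show that $\|\hat u\|_1$ and $\|\tilde u\|_1$ are $O_P(d\sqrt L)$.

Fix $C_0\ge1$, put $R:=C_0d\sqrt L$, and let

$$p_T:=\Pr\left(\|\hat u\|_1>R\text{ or }D(\hat\Sigma,S)>2d\right)+\Pr(\|\tilde u\|_1>R).$$

Then $\limsup_Tp_T\to0$ as $C_0\to\infty$.

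*Test functions as differences of maxima.* Take $T$ large enough that $\Delta\le1$, and set

$$\omega:=\Delta^{1/3},\qquad k:=\lceil d/\omega\rceil,\qquad a:=C_0\sqrt{2dL\omega},\qquad\tau:=\sqrt{\eta dL}.$$

Note that $2R^2/k\le a^2$. Let $\mathcal U$ be the set in Lemma 4. Let $f$ be any function with $|f(u)-f(v)|\le\min\{\|u-v\|_\Sigma,\tau\}$. After adding a constant, $0\le f\le\tau$. Define

$$Q_z(u):=u'z-\tfrac12\|u\|_\Sigma^2,\qquad F_c(z):=\max_{u\in\mathcal U}\{Q_z(u)+cf(u)\},\qquad\Phi:=\frac{F_a-F_0}{a}.$$

Then $0\le\Phi\le\tau$. We show that $\Phi(Z)$ approximates $f(\hat u)$.

Suppose that $\|\hat u\|_1\le R$ and $D(\hat\Sigma,S)\le2d$. For $u\in\mathcal U$, (A.2) gives

$$Q_Z(u)-Q_Z(\hat u)+\tfrac12\|u-\hat u\|_\Sigma^2=(u-\hat u)'(Z-\Sigma\hat u)\le(u-\hat u)'(\hat\Sigma-\Sigma)\hat u\le W,$$

where $W:=4R^2\|\hat\Sigma-\Sigma\|_{\max}$. Let $c\in\{0,a\}$. The Lipschitz property of $f$ and the inequality $ct-t^2/2\le a^2/2$ imply

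$$F_c(Z)\le Q_Z(\hat u)+cf(\hat u)+a^2/2+W.$$

For a lower bound, average $Q_Z+cf$ over the random rounding of $\hat u$ given by Lemma 4. The linear term is unchanged. The quadratic term loses at most $a^2/2$, and $cf$ loses at most $a^2$. Hence

$$F_c(Z)\ge Q_Z(\hat u)+cf(\hat u)-3a^2/2.$$

Subtracting the bounds for $c=a$ and $c=0$ yields

$$|\Phi(Z)-f(\hat u)|\le2a+W/a.\tag{A.8}$$

The same argument gives $|\Phi(\Gamma)-f(\tilde u)|\le2a$ when $\|\tilde u\|_1\le R$. By Lemma 2, $\mathbb EW\lesssim C_0^2dL\Delta\lesssim a^2$.

*Comparison.* Apply Lemma 3 to $F_0$ and $F_a$, with $\rho=3R$ and $\beta=\omega^{-2}$. Its condition holds for large $T$, because $\beta\rho\sqrt{\Lambda/B}\lesssim C_0\omega^{-2}\Delta=C_0\omega\to0$. We obtain

$$|\mathbb EF_c(Z)-\mathbb EF_c(\Gamma)|\lesssim kL\omega^2+\omega^{-2}R^2\Delta/d\lesssim a^2.$$

Thus $|\mathbb E\Phi(Z)-\mathbb E\Phi(\Gamma)|\lesssim a$. Combine this with (A.8) and its Gaussian version, using $0\le f,\Phi\le\tau$ on the exceptional events. This gives

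$$\frac1\tau\sup_f|\mathbb Ef(\hat u)-\mathbb Ef(\tilde u)|\lesssim\frac a\tau+p_T=C_0\sqrt{2\omega/\eta}+p_T.$$

The left side does not depend on $C_0$. Letting $T\to\infty$ and then $C_0\to\infty$ shows that it tends to zero.

*Coupling.* We use the Kantorovich–Rubinstein theorem (Dudley, 2002, Theorem 11.8.2). For two laws on a bounded, complete and separable metric space, the minimum expected distance over all couplings equals the supremum of the differences in expectation over 1-Lipschitz functions.

Apply it to $\Sigma^{1/2}\hat u$ and $\Sigma^{1/2}\tilde u$, with metric $\min\{\|x-y\|_2,\tau\}$. It gives a coupling with $\mathbb E\min\{\|\hat u-\tilde u\|_\Sigma,\tau\}=o(\tau)$. To realize it on an extension of the original space, draw $\Sigma^{1/2}\tilde u$ from its conditional law given $\Sigma^{1/2}\hat u$, and then draw $G$ from its conditional law given $\Sigma^{1/2}\tilde u$. This proves (6).

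*The $\ell_1$ norm.* Under Assumption 5, $\Sigma$ and $V$ are positive definite, so $\tilde u$ is a Lipschitz function of $\Gamma$. Let $J:=\{j:\tilde b_j>0\}$. On a region where $J$ is constant, $\tilde u_{J^c}$ is constant and

$$\tilde u_J=\Sigma_{JJ}^{-1}(\Gamma_J-\Sigma_{JJ^c}\tilde u_{J^c}).\tag{A.9}$$

Almost everywhere, the Jacobian of $\tilde u$ is therefore $\Sigma_{JJ}^{-1}$ padded with zeros. Gaussian integration by parts, used in this way by Meyer and Woodroofe (2000), gives

$$\mathbb E\Gamma'\tilde u=\bar\lambda^{-1}\mathbb E\operatorname{tr}(V_{JJ}\Sigma_{JJ}^{-1})\ge\mathbb E|J|/\kappa.$$

On the other hand, Assumption 3 and (A.2) imply

$$\|\tilde u\|_1^2\le d\|\tilde u\|_\Sigma^2\le d\,\Gamma'\tilde u\le d\|\Gamma\|_\infty\|\tilde u\|_1.$$

Hence $\Gamma'\tilde u\le d\|\Gamma\|_\infty^2$, and

$$\mathbb E|J|\lesssim\kappa d\log K.\tag{A.10}$$

Outside $J$ we have $\hat b_j-\tilde b_j=\hat b_j\ge0$. By Assumption 5,

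$$\|\hat b-\tilde b\|_1^2\le(d+\kappa|J|)\|\hat b-\tilde b\|_\Sigma^2.$$

Together with (6) and (A.10), this proves (7). ∎

**Proof of Corollary 2.** Write $\Gamma=(V/\bar\lambda)^{1/2}\xi$, with $\xi$ standard normal. Add the inequalities (A.2) for two values $\xi$ and $\xi^\circ$, and use $V\preceq\bar\lambda\Sigma$. This gives $\|\tilde u(\xi)-\tilde u(\xi^\circ)\|_\Sigma\le\|\xi-\xi^\circ\|_2$. By the Gaussian Poincaré inequality, $\operatorname{Var}\|\tilde u\|_\Sigma\le1=o(dL)$. Also,

$$\left|\|\hat u\|_{\hat\Sigma}^2-\|\hat u\|_\Sigma^2\right|\le\|\hat\Sigma-\Sigma\|_{\max}\|\hat u\|_1^2=O_P(\Delta dL).\tag{A.11}$$

Part (i) now follows from (6) with $\eta=1$.

For (ii), consider a region where $J$ and the sign vector $w$ of $\tilde u$ are constant. By (A.9), almost everywhere on it the squared norm of the gradient of $\|\tilde u\|_1$ in $\xi$ is at most

$$w_J'\Sigma_{JJ}^{-1}w_J=\sup_{u\ne0,\ u_{J^c}=0}\frac{(w'u)^2}{\|u\|_\Sigma^2}\le d+\kappa|J|.$$

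The Poincaré inequality and (A.10) give $\operatorname{Var}\|\tilde u\|_1=O(d\log K)$. This is $o(d^2L)$, because $\log K\le L+\log d$. Now use (7) with $\eta=1/\log K$.

Part (iii) is (6) with $\eta=1/(dL)$. ∎

### A.1.4 Proof of Theorems 3 and 4

*Verification of the assumptions.* Take $\bar\lambda=2\mu$, so that $\lambda^*\ge\bar\lambda/4$. With $\mathbf 1$ the vector of ones,

$$\|u\|_\Sigma^2=(\mathbf 1'u/2)^2+\sum_j\sigma_j^2u_j^2.$$

If $u\ge0$ off $U$, then $\|u\|_1\le\mathbf 1'u+2\|u_U\|_1$. By the Cauchy–Schwarz inequality, $D(\Sigma,U)\le4+4\sum_{j\in U}\sigma_j^{-2}$. Thus Assumptions 3 and 5 hold with $d=\lceil4+4s/\sigma_S^2\rceil\asymp q$ and $\kappa=4/\sigma^2$. Moreover, $L/\log(K/q)\to1$.

Let $\mathcal F_t$ be generated by $N$ up to time $t$ and by the $\chi_{ij}$ with $i\le t+1$. Then $\gamma=0$ for blocks of length at least one. Taking $B=\lfloor n/\log(Kn)\rfloor$ gives

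$$\Delta=O\left(q\log^{3/2}(KT)/\sqrt T\right).$$

Hence $\Delta\to0$ in Theorem 4, and $\Delta\log^3K\to0$ in Theorem 3.

For the claim in Section 3.1, all entries of $\hat\Sigma$ are at least $1/16$. On the cone of Assumption 2 with $\nu=1/16$, we have $\|u\|_1\le13\|u_S\|_1\le13\sqrt s\|u\|_\Sigma/\sigma_S$. Lemma 2 gives $s\|\hat\Sigma-\Sigma\|_{\max}=o_P(\sigma_S^2)$, so $\phi=\sigma_S^2/170$ is admissible.

*Solution of the Gaussian problem on a cone.* The intensity is affine in the signs and has mean $\mu$. Computing covariances shows that we may write

$$G_j/\sqrt\mu=\xi_0/2+\sigma_j\xi_j,$$

where $\xi_0,\dots,\xi_K$ are jointly Gaussian, each is standard normal, and $\xi_1,\dots,\xi_K$ are independent.

Let $w$ minimize $\|w\|_\Sigma^2-2w'G/\sqrt\mu$ subject only to $w_{S^c}\ge0$. Put $\tau:=(\mathbf 1'w/2-\xi_0)/(2\sigma)$. The Karush–Kuhn–Tucker conditions are

$$w_j=\frac{(\xi_j-\tau)_+}{\sigma}\quad(j\notin S),\qquad w_j=\frac{\xi_j}{\sigma_S}-\frac{\sigma\tau}{\sigma_S^2}\quad(j\in S).\tag{A.12}$$

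Let $h(t):=\sum_{j\notin S}(\xi_j-t)_+$. Summing (A.12) gives

$$h(\tau)-(q+4\sigma^2)\tau=2\sigma\xi_0-\frac{\sigma}{\sigma_S}\sum_{j\in S}\xi_j=O_P(\sqrt q).\tag{A.13}$$

The left side is a strictly decreasing function of $\tau$.

Let $t_0:=\sqrt{2\log(K/q)}$. For $t\ge0$ and $p=1,2$, we have $\mathbb E(\xi_1-t)_+^p\le e^{-t^2/2}$. Hence $h(t_0)=O_P(q)$, and (A.13) implies $\Pr(\tau<t_0)\to1$.

For fixed $\epsilon\in(0,1)$, $h((1-\epsilon)t_0)$ is at least the number of $j\notin S$ with $\xi_j>(1-\epsilon)t_0+1$. This number is binomial. For large $T$, its mean is at least $q(K/q)^\epsilon$, which is of larger order than $qt_0$. By Chebyshev's inequality and (A.13), $\Pr(\tau>(1-\epsilon)t_0)\to1$. Therefore

$$\tau=(1+o_P(1))t_0,\qquad h(\tau)=(1+o_P(1))qt_0.$$

By (A.12), $\|w_{S^c}\|_1=h(\tau)/\sigma$ and $\|w_S\|_1=q|\tau|/\sigma+O_P(s/\sigma_S)$. Since $s/\sigma_S\le q/\sigma$,

$$\|w\|_1=(2+o_P(1))qt_0/\sigma.\tag{A.14}$$

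Next,

$$\|w\|_\Sigma^2=(2\sigma\tau+\xi_0)^2+\sum_{j\in S}(\xi_j-\sigma\tau/\sigma_S)^2+\sum_{j\notin S}(\xi_j-\tau)_+^2.$$

The first term is $O_P(t_0^2)=o_P(qt_0^2)$. The second is $(\sqrt q\,\tau+O_P(\sqrt s))^2$. When $\tau\le t_0$, the third is at most

$$2(t_0-\tau)h(\tau)+\sum_{j\notin S}(\xi_j-t_0)_+^2=o_P(qt_0^2)+O_P(q).$$

Consequently,

$$\|w\|_\Sigma^2=(1+o_P(1))qt_0^2.\tag{A.15}$$

**Proof of Theorem 3.** By (A.12), $\max_{j\in S}|w_j|=O_P((q/s)\sqrt{\log K})=o_P(\sqrt T/s)$. With probability tending to one, $b^*+\sqrt{\mu/T}\,w$ is therefore nonnegative, and hence equal to $\tilde b$. Equations (A.14) and (A.15) give the asserted expansions for $\tilde b$, with $\Sigma$ in place of $\hat\Sigma$. Theorem 2 with $\eta=1/\log K$, together with (A.11), transfers them to $\hat b$. ∎

**Proof of Theorem 4.** *Upper bound.* Take any sequence $b^*\in\mathcal B$, and a set $S$ of size $s$ containing its support. The vector $\tilde w:=\sqrt{T/\mu}(\tilde b-b^*)$ lies in the cone over which $w$ was optimized. The two first order conditions give

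$$\|\tilde w\|_\Sigma^2\le\tilde w'G/\sqrt\mu\le\tilde w'\Sigma w.$$

Hence $\|\tilde w\|_\Sigma\le\|w\|_\Sigma$. By (A.15) with $q=s$, and (6) with $\eta=1$, we get $\|\hat b-b^*\|_\Sigma^2\le(1+o_P(1))\psi$. The sequence was arbitrary, so the conclusion is uniform over $\mathcal B$.

*Lower bound.* We use a prior with one spike in each group of coordinates, as in Su and Candès (2016). Fix $\epsilon\in(0,1)$. Reserve $s_0:=\lceil\sqrt s\rceil$ coordinates. From the others, form $s-s_0$ disjoint groups of size $m:=\lfloor(K-s_0)/(s-s_0)\rfloor$. In each group, choose one coordinate uniformly and independently, and give it the coefficient

$$a:=(1-\epsilon)\sqrt{\frac{2\mu\log m}{\sigma^2T}}.$$

Give each reserved coordinate the coefficient $(2\mu-(s-s_0)a)/s_0$, and set all other coefficients to zero. Since $sa\to0$, this prior is supported on $\mathcal B$ for large $T$.

Fix one group and the choices in all other groups. Let $P_j$ be the law of the data when coordinate $j$ of this group is chosen. Let $P_0$ be the law obtained when $aX_j$ is replaced by $a/2$ in the intensity, and call that intensity $\lambda_0$. It does not depend on $j$. It lies in $[\mu/2,2\mu]$, has mean $\mu$, and has variance $O(1/s_0+sa^2)=o(1)$. Under $P_j$, the intensity on $(i-1,i]$ is $\lambda_j=\lambda_0+a\sigma\chi_{ij}$.

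The log-likelihood ratio of $P_j$ to $P_0$ is a sum of $T$ independent and identically distributed terms

$$(N(i)-N(i-1))\log(\lambda_j/\lambda_0)-(\lambda_j-\lambda_0).$$

Under $P_j$, each term has mean $\frac12a^2\sigma^2\mathbb E\lambda_0^{-1}+O(a^3)$ and variance $O(a^2)$. The sum therefore has mean $(1+o(1))(1-\epsilon)^2\log m$ and variance $O(\log m)$. By Chebyshev's inequality, it exceeds $(1-\epsilon)\log m$ with probability $o(1)$. Hence

$$P_j(E)\le m^{1-\epsilon}P_0(E)+o(1),$$

uniformly over events $E$, over $j$, and over the choices in the other groups.

Given an estimator $\check b$, let $I$ be the set of coordinates in the group at which it exceeds $\epsilon a$. Let $E_j:=\{j\in I,\ |I|\le1+\epsilon^{-2}\}$. Since $\sum_jP_0(E_j)\le1+\epsilon^{-2}$,

$$\frac1m\sum_jP_j(E_j)\le m^{-\epsilon}(1+\epsilon^{-2})+o(1)\to0.$$

Suppose that $j$ is chosen and $E_j$ fails. Then either $\check b_j\le\epsilon a$, or more than $\epsilon^{-2}$ zero coefficients in the group have estimates above $\epsilon a$. In both cases, the group contributes at least $((1-\epsilon)a)^p$ to $\|\check b-b^*\|_p^p$, for $p=1,2$.

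By Markov's inequality, under the prior this happens in all but a fraction $o_P(1)$ of the groups, uniformly over estimators. Since $\log m/\log(K/s)\to1$ and $\|u\|_\Sigma^2\ge\sigma^2\|u\|_2^2$,

$$\|\check b-b^*\|_\Sigma^2\ge(1-o_P(1))(1-\epsilon)^4\psi,\qquad\|\check b-b^*\|_1\ge(1-o_P(1))(1-\epsilon)^2\frac{\sqrt{s\psi}}{\sigma}.$$

The supremum of a probability over $\mathcal B$ is at least its average under the prior. As $\epsilon$ was arbitrary, the lower bound follows. ∎
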